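\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\PA}{\mathrm{pa}}
\newcommand{\FA}{\mathrm{fa}}
\newcommand{\AN}{\mathrm{an}}
\newcommand{\dna}{\not\rightsquigarrow}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\tr}[3]{\langle #1,#2;#3\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Learning All Definite Non-Ancestral Relations:\\ Matching Bounds on the Number of Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vertex of a directed acyclic graph (DAG) is definite non-ancestral to another if it is not an ancestor of that vertex in any Markov equivalent DAG. Chen, Drton and Shojaie proved that a subset of these relations can be learned from conditional independence tests without first finding the skeleton. We learn all of them and determine how many tests this takes. Suppose the DAG has $p$ vertices and maximum in-degree $d$, and the largest undirected clique of its CPDAG has $s$ vertices. For every fixed $s$, the worst-case number of tests is $\Theta(p^2+p\,d^{s+2})$. The upper bound is attained by a deterministic algorithm that knows neither $d$ nor $s$, and the lower bound holds for all randomized adaptive algorithms. When $s$ grows, our bounds agree up to a factor $O(s^3)$. The same results hold for learning the CPDAG, where the best known upper bounds were $p^{O(s)}$ and $O(p^2+p\,d^22^d)$, and the known lower bound in terms of $s$ was $2^{\Omega(s)}$.
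\end{abstract}

\section{Introduction}

A causal model based on a directed acyclic graph (DAG) constrains the distribution of its variables through conditional independences. These constraints determine the graph only up to Markov equivalence, and the equivalence class is summarized by a completed partially directed acyclic graph (CPDAG) \cite{sgs,amp}. Conclusions drawn from independence tests must therefore hold throughout the class. One such conclusion is that $u$ is \emph{definite non-ancestral} (DNA) to $v$, meaning that no DAG in the class has a directed path from $u$ to $v$.

Chen, Drton and Shojaie \cite{cds} made DNA relations a direct target of inference. Building on rules used in \cite{ch,mcm}, their algorithm looks for an independence that is destroyed when one variable is added to the conditioning set. Their main theorem states that, under a faithfulness condition, every relation reported in this way is true. Most true relations may be missed, however. The DAG with edges $1\to3\leftarrow2$ and $3\to4\to\cdots\to p$ has $\binom p2+1$ DNA relations, and this rule yields only $2(p-2)$ of them even if every possible test is performed.

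Here we ask how many tests are needed to obtain \emph{all} DNA relations. The best existing answers come from algorithms for the CPDAG. They involve the number of vertices $p$, the maximum in-degree $d$, and the size $s\le d+1$ of the largest undirected clique in the CPDAG. The MARVEL algorithm of Mokhtarian et al.\ \cite{marvel,rcd} uses $O(p^2+p\,d^22^d)$ tests, and the same authors prove a lower bound of $\Omega(p^2+p\,d\,2^d)$. Shiragur, Zhang and Uhler \cite{szu} showed that $O(p^5)$ tests suffice for identifiable DAGs, that is, for $s=1$. Recently, Franquesa Mon\'es, Zhang and Uhler \cite{gas} gave an algorithm that uses $p^{O(s)}$ tests. Extending \cite{zsu}, they also showed that $2^{\Omega(s)}$ tests are needed for every equivalence class. This leaves open whether $2^{O(s)}p^{O(1)}$ tests suffice, and it does not determine the exponent of $p$ for any $s$.

We answer both questions. For $K\ge1$, put $N(0,K)=0$ and
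\begin{equation}\label{eq:N}
N(d,K)=\binom{d+1}{2}\sum_{j=0}^{K}\binom{d-1}{j},\qquad d\ge1 .
\end{equation}
Let $Q(p,d,s)$ be the worst-case number of tests needed to learn all DNA relations when the in-degree is at most $d$ and the undirected cliques have size at most $s$. Theorems~\ref{thm:adaptive} and~\ref{thm:lower} show that, for an absolute constant $c>0$ and all $2\le d<p$ and $1\le s\le d+1$,
\begin{equation}\label{eq:main}
c\left(p^2+\frac{p\,N(d,s)}{s^3}\right)\ \le\ Q(p,d,s)\ \le\ \binom p2+9\,p\,N(d,s).
\end{equation}
For fixed $s$ this gives $\Theta(p^2+p\,d^{s+2})$. Without a bound on the in-degree it gives $\Theta(p^{s+3})$, and in particular $\Theta(p^4)$ for identifiable DAGs. We also close the factor $d$ between the two bounds of \cite{marvel} when $p\ge2d$.

The closest algorithm to ours is MARVEL. From it we take the scheme of eliminating vertices one at a time, trying small Markov blankets first, updating the blankets locally, and storing test results. Elimination on the moral graph is also used in \cite{sau,cds}. MARVEL searches through all subsets of a blanket. Our main observation is that one needs only the subsets that \emph{omit at most $s$ vertices}, and that this search is expensive for at most $p$ blankets in the whole run. The lower bounds of \cite{marvel,zsu,gas} hide a missing edge in a clique. We use the same device, but hide a long sequence of missing edges in a large, almost complete graph, spaced so that all undirected cliques remain small.

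\section{Graphical preliminaries}

Let $G$ be a DAG on a set $V$ of $p$ vertices. We write $\PA(G,v)$ for the parents of $v$ and call $\FA(G,v)=\PA(G,v)\cup\{v\}$ the \emph{family} of $v$. We omit $G$ when it is clear, and write $U\setminus v$ for $U\setminus\{v\}$. A \emph{sink} is a vertex without children. The set $\AN(U)$ consists of $U$ and its ancestors, and $U$ is \emph{ancestral} if $\AN(U)=U$. The subgraph induced by $U$ is $G[U]$. A \emph{v-structure} is a configuration $a\to w\leftarrow b$ with $a,b$ non-adjacent. The \emph{moral graph} of $G$ is the undirected graph that joins two vertices if they are adjacent or have a common child. The neighbors of $v$ in this graph form its \emph{Markov blanket}. An edge $a\to b$ is \emph{covered} if $\PA(b)=\FA(a)$.

We write $A\perp_G B\mid S$ for d-separation, and $[G]$ for the class of DAGs with the same d-separations as $G$. The CPDAG has the skeleton of $G$, and an edge is directed in it exactly when it has the same direction throughout $[G]$. Its \emph{chain components} are the connected components of its undirected part. We let $d(G)$ be the maximum in-degree of $G$, and $s(G)\ge1$ the size of a largest clique in the undirected part of the CPDAG.

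We rely on the following known results.
\begin{enumerate}
\item[(F1)] Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures \cite{vp}.
\item[(F2)] Reversing a covered edge gives an equivalent DAG, and any two equivalent DAGs are connected by such reversals \cite{chick95}. A reversal exchanges the in-degrees of its two endpoints, so $d(\cdot)$ is constant on $[G]$.
\item[(F3)] If every d-separation of $H$ holds in $G$, then $G$ can be transformed into $H$ through a sequence of DAGs in which each step reverses a covered edge or adds an edge \cite[Theorem~4]{chick02}.
\item[(F4)] A CPDAG has no partially directed cycle and no induced subgraph $a\to b-w$ \cite{amp}. Hence all edges within a chain component are undirected, and all vertices of the component have the same parents in the CPDAG.
\item[(F5)] We have $A\perp_G B\mid S$ if and only if $S$ separates $A$ from $B$ in the moral graph of $G[\AN(A\cup B\cup S)]$. The relation $\perp_G$ satisfies symmetry, decomposition, weak union, contraction and intersection. If, in a topological ordering of a DAG $H$, each vertex is d-separated in $G$ from its other predecessors by its parents in $H$, then every d-separation of $H$ holds in $G$ \cite{ldll,pearl}.
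\end{enumerate}

It is convenient to index a test by all the variables it involves. For distinct $a,b\in F\subseteq V$, the \emph{triple} $\tr abF$ stands for the question whether $a$ and $b$ are independent given $F\setminus\{a,b\}$. The order of $a$ and $b$ is irrelevant. The triple is \emph{separated} if $a\perp_G b\mid F\setminus\{a,b\}$. It is \emph{linked} if $a,b$ are adjacent in $G$ or have a common child in $F$. By (F1), both notions depend only on $[G]$. A linked triple is not separated, and if $F$ is ancestral, then every triple $\tr abF$ is either linked or separated. We also note the following consequence of (F5).
\begin{enumerate}
\item[(F6)] Let $A$ be ancestral, and let $F\subseteq A$ contain $a$ and its Markov blanket in $G[A]$. If $b\in F\setminus a$ is outside that blanket, then $\tr abF$ is separated.
\end{enumerate}

\section{Definite Non-Ancestral Relations and Possible Sinks}

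\begin{definition}[DNA relations and possible sinks]
For distinct vertices $u,v$, write $u\dna v$ if $u$ is not an ancestor of $v$ in any member of $[G]$, and let $D^{\dna}(G)=\{(u,v):u\dna v\}$. A vertex is a \emph{possible sink} of $G$ if it is a sink in some member of $[G]$.
\end{definition}

\subsection{Non-ancestral relations from possible sinks}

The relation $u\dna v$ holds exactly when every path from $u$ to $v$ in the CPDAG traverses some directed edge backwards \cite[Lemma~1]{cds}. Any one member of $[G]$ therefore gives $D^{\dna}(G)$ without further tests. The next lemma lets us build such a member from the bottom up, by removing possible sinks. Proofs are collected in the Appendix.

\begin{lemma}[Reorienting an ancestral set]\label{lem:replace}
Let $U$ be ancestral in $G$. Replacing $G[U]$ by a DAG equivalent to $G[U]$ gives a member of $[G]$. In particular, $s(G[U])\le s(G)$.
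\end{lemma}

\subsection{Possible sinks from d-separations}

\begin{definition}[Probes]
Let $v\in C\subseteq V$. A \emph{probe} for $(v,C)$ is a triple $\tr abF$ with $v\in F\subseteq C$, where $v$ may equal $a$ or $b$. Its \emph{depth} is $|C\setminus F|$.
\end{definition}

If $|C|\le d+1$, there are at most $N(d,K)$ triples $\tr abF$ with $F\subseteq C$ and $|C\setminus F|\le K$. The following lemma shows that probes of depth at most $s(G)$ recognize possible sinks.

\begin{lemma}[Possible sinks via shallow probes]\label{lem:sink}
Let $C$ consist of a vertex $v$ and its Markov blanket in a DAG $G$.
\begin{enumerate}
\item[(i)] If $v$ is a possible sink, then every probe for $(v,C)$ is linked.
\item[(ii)] If $v$ is not a possible sink, then some probe for $(v,C)$ of depth at most $s(G)$ is separated.
\item[(iii)] If $C$ is not the family of any vertex of $G$, then some probe for $(v,C)$ of depth $0$ is separated.
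\end{enumerate}
\end{lemma}

\section{Learning DNA relations}

A distribution $\mathbb P$ is \emph{Markov} to $G$ if every d-separation in $G$ is a conditional independence in $\mathbb P$, and \emph{faithful} if the converse holds. Our first result needs only part of faithfulness.

\begin{definition}[Moral faithfulness]
A distribution $\mathbb P$ is \emph{morally faithful} to $G$ if $a$ and $b$ are dependent given $F\setminus\{a,b\}$ for every linked triple $\tr abF$.
\end{definition}

This is adjacency-faithfulness together with the collider half of orientation-faithfulness \cite{rsz}. Like the DNA-faithfulness condition of \cite{cds}, it follows from faithfulness. We do not claim that it follows from DNA-faithfulness.

\subsection{Learning all DNA relations at a given level}

Algorithm~\ref{alg:level} maintains a set $U$ of remaining vertices and a moral graph $M$ on $U$. Ties are broken by a fixed rule. Test results are stored, so that no triple is tested twice.

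\begin{algorithm}[ht]
\caption{Complete DNA learning at level $K$}\label{alg:level}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A conditional independence test, a level $K\ge1$}
\Output{A DAG $H$ and the set $D^{\dna}(H)$, or failure}
$U\gets V$; join $a,b$ in $M$ if and only if $\tr abV$ tests dependent\;\label{line:init}
\While{$U\ne\varnothing$}{
Examine the vertices $v\in U$ in order of increasing degree in $M$. To examine $v$, let $C$ consist of $v$ and its neighbors in $M$, test the probes for $(v,C)$ of depths $0,1,\dots,K$ in this order, and reject $v$ at the first independence\;
Accept the first $v$ that is not rejected, and fail if there is none\;
$\PA(H,v)\gets C\setminus v$; delete $v$ from $U$ and $M$\;
For each pair $a,b\in C\setminus v$, join $a,b$ in $M$ if and only if $\tr abU$ tests dependent\;\label{line:update}
}
\Return $H$ and $D^{\dna}(H)$.
\end{algorithm}

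\begin{theorem}[Soundness and completeness of DNA learning]\label{thm:level}
Let $\mathbb P$ be Markov and morally faithful to $G$, and let $K\ge s(G)$. Then Algorithm~\ref{alg:level} returns a DAG $H\in[G]$ and the set $D^{\dna}(G)$. It performs at most
\[
\binom p2+2\,p\,N(d(G),K)
\]
tests.
\end{theorem}

Since $N(d,K)\le\binom{d+1}{2}2^{d-1}$, the order of this bound never exceeds that of MARVEL. For fixed $K$ it is polynomial in $d$.

For Gaussian data, a signal strength condition on the linked triples is enough for a sample guarantee. Let $\rho$ and $\hat\rho$ denote population and sample partial correlations.

\begin{theorem}[Sample guarantee]\label{thm:sample}
Let $\mathbb P$ be a nonsingular Gaussian distribution that is Markov to $G$, and suppose that $|\rho(a,b\mid F\setminus\{a,b\})|\ge\lambda>0$ for every linked triple $\tr abF$. Run Algorithm~\ref{alg:level} at a level $K\ge s(G)$ on $n$ independent observations, declaring independence when $|\hat\rho|\le\lambda/2$. There is an absolute constant $C_0$ such that, for $\zeta\in(0,1)$ and $p\ge2$, the algorithm returns $H\in[G]$ and $D^{\dna}(G)$ with probability at least $1-\zeta$ whenever
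\[
n\ge p+C_0\lambda^{-2}\{\log(p/\zeta)+K\log(d(G)+1)\}.
\]
Suppose instead that the moral graph of $G$ is supplied and has maximum degree $\Delta$, and that the update in line~\ref{line:update} conditions only on the neighbors of $a$ in $M$ other than $b$. Then the first term $p$ may be replaced by $\Delta$.
\end{theorem}

\subsection{Learning all DNA relations when the level is unknown}

If $K<s(G)$, Algorithm~\ref{alg:level} may remove a vertex that is not a possible sink. It may then examine very large blankets or return a wrong answer. Under faithfulness, both problems can be detected cheaply.

For arbitrary $U\subseteq V$, let $M(U)$ be the graph on $U$ that joins $a,b$ when $\tr abU$ is not separated. Let $B_U(v)$ consist of $v$ and its neighbors in $M(U)$. Repeatedly deleting a vertex of minimum degree in $M(U)$ has been used as a heuristic for finding sparse orderings \cite{swu,sau}. Part (iii) below shows that it computes $d(G)$ exactly. Parts (i) and (ii) are essentially known \cite[Propositions~1 and~3]{sau}, and we include their short proofs.

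\begin{lemma}[In-degree via minimum degree elimination]\label{lem:md}
Let $G$ be a DAG and $U\subseteq V$.
\begin{enumerate}
\item[(i)] For $v\in U$, the graphs $M(U)$ and $M(U\setminus v)$ agree on every pair in $U\setminus v$ that is not contained in $B_U(v)$.
\item[(ii)] If $x$ is the last vertex of $U$ in a topological ordering of $G$, then $B_U(x)$ is a clique of $M(U)$.
\item[(iii)] Start from $U=V$ and repeatedly delete a vertex of minimum degree in $M(U)$. The largest degree of a vertex at the time of its deletion equals $d(G)$.
\end{enumerate}
\end{lemma}

Knowing $d(G)$ lets us abandon a run that becomes too expensive. The next lemma shows that the tests made during a run can also certify its output. Its use of (F3) follows the analysis of greedy equivalence search \cite{chick02} and of membership testing \cite{zsu}.

\begin{lemma}[Stopping rule]\label{lem:stop}
Let $\mathbb P$ be Markov and faithful to $G$. If Algorithm~\ref{alg:level}, run at any level $K$, returns a DAG $H$ with $s(H)\le K$, then $H\in[G]$.
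\end{lemma}

\begin{algorithm}[ht]
\caption{Complete DNA learning without a given level}\label{alg:adaptive}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A conditional independence test}
\Output{A DAG $H$ and the set $D^{\dna}(H)$}
Compute $M(V)$, and then $d=d(G)$ by Lemma~\ref{lem:md}\;
\For{$j=0,1,2,\dots$}{
$K_j\gets$ the largest $K\in\{1,\dots,d+1\}$ with $N(d,K)\le2^jN(d,1)$\;
Run Algorithm~\ref{alg:level} at level $K_j$, reusing $M(V)$, and abandon the run if it needs more than $2pN(d,K_j)$ further tests\;
\lIf{\textnormal{the run returns $H$ with $s(H)\le K_j$}}{\Return $H$ and $D^{\dna}(H)$}
}
\end{algorithm}

\begin{theorem}[Adaptive DNA learning]\label{thm:adaptive}
Let $\mathbb P$ be Markov and faithful to $G$. Then Algorithm~\ref{alg:adaptive} returns a DAG $H\in[G]$ and the set $D^{\dna}(G)$ after at most
\[
\binom p2+9\,p\,N(d(G),s(G))
\]
tests.
\end{theorem}

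\subsection{Lower bounds for DNA learning}

Consider adaptive, possibly randomized algorithms that may ask whether a triple is separated. Every DAG has a Markov and faithful distribution \cite{sgs}, so lower bounds in this model apply to algorithms that use exact conditional independence tests. Define $Q(p,d,s)$ as the infimum of the numbers $T$ for which some algorithm has the following property: on every DAG $G$ with $p$ vertices, $d(G)\le d$ and $s(G)\le s$, it makes at most $T$ tests in expectation and returns $D^{\dna}(G)$ with probability at least $2/3$. The algorithm may depend on $p$, $d$ and $s$.

\begin{theorem}[Necessary number of tests]\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $2\le d<p$ and $1\le s\le d+1$,
\[
Q(p,d,s)\ge c\left(p^2+\frac{p\,N(d,s)}{s^3}\right).
\]
If $p\ge d+2$, then also $Q(p,d,d+1)\ge\frac13(p-d)\binom d2 2^{d-2}$.
\end{theorem}

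\begin{corollary}[Complexity of DNA learning]\label{cor:rates}
In the range of Theorem~\ref{thm:lower}, the following hold.
\begin{enumerate}
\item[(i)] For fixed $s$, we have $Q(p,d,s)=\Theta(p^2+p\,d^{s+2})$ and $Q(p,p-1,s)=\Theta(p^{s+3})$.
\item[(ii)] There are absolute constants $c_1,C_1>0$ with $c_1(p/s)^{s+3}\le Q(p,p-1,s)\le C_1p^3(ep/s)^s$. In particular, no algorithm succeeds on all DAGs with $f(s)\,p^{O(1)}$ tests, whatever the function $f$.
\item[(iii)] For $p\ge2d$, we have $Q(p,d,d+1)=\Theta(p^2+p\,d^22^d)$.
\end{enumerate}
\end{corollary}

\section{DNA Applications}

In \cite{cds}, a partial set of DNA relations is used to form a layering of the vertices and to shorten the searches of the PC and Sparsest Permutation algorithms \cite{sgs,ru}. Our algorithms deliver the targets of those searches with no additional tests.

\begin{corollary}[CPDAG, layering and sparsest ordering]\label{cor:apps}
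Under the assumptions of Theorem~\ref{thm:level} or Theorem~\ref{thm:adaptive}, the stated number of tests suffices to find the CPDAG of $G$, a layering by its chain components, and a topological ordering of a DAG that has the fewest edges among all DAGs to which $\mathbb P$ is Markov. The bounds \eqref{eq:main} and Corollary~\ref{cor:rates} also hold for the problem of learning the CPDAG.
\end{corollary}

\section{Conclusion}

For each fixed size $s$ of the largest undirected clique, learning all DNA relations takes $\Theta(p^2+p\,d^{s+2})$ conditional independence tests in the worst case, and so does learning the CPDAG. Two questions remain. When $s$ grows, our general bounds differ by a factor of order $s^3$. Moreover, we adapt to an unknown $s$ only under faithfulness, and we do not know whether moral faithfulness suffices for this.

\section{Appendix}

\subsection{Proofs of the upper bounds}

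\begin{proof}[Proof of Lemma~\ref{lem:replace}]
No edge enters $U$ from outside, so the new graph is acyclic. It has the skeleton of $G$. A v-structure whose collider is in $U$ lies entirely in $U$, so these v-structures are unchanged. Vertices outside $U$ keep their parents, so the remaining v-structures are also unchanged. The first claim now follows from (F1). It implies that an edge that is undirected in the CPDAG of $G[U]$ is undirected in the CPDAG of $G$, which gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sink}]
For (i), choose $G'\in[G]$ in which $v$ is a sink. Equivalent DAGs have the same moral graph, so $C=\FA(G',v)$. In any probe $\tr abF$, either $v\in\{a,b\}$ and the two vertices are adjacent, or $v\in F$ is their common child in $G'$.

For (ii) and (iii), fix a topological ordering of $G$. List $C$ in this order as $z_1,\dots,z_m$, and let $v=z_i$. Call an index $l$ \emph{full} if $\FA(G,z_l)=\{z_1,\dots,z_l\}$. We make two observations.

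First, suppose that $l,l+1,\dots,m$ are all full. Then the edges $z_l\to z_{l+1},\dots,z_l\to z_m$ can be reversed in this order by covered reversals. Indeed, when we reach $z_l\to z_k$, the current family of $z_l$ is $\{z_1,\dots,z_{k-1}\}$, which is the parent set of $z_k$. At the end, the family of $z_l$ is $C$. Applying this also to $l+1,\dots,m-1$ in place of $l$ shows that $\{z_l,\dots,z_m\}$ is an undirected clique of the CPDAG.

Second, suppose that $j\ge i$ is not full, and put $F=\{z_1,\dots,z_j\}$. We claim that some triple $\tr abF$ is separated. Since $v\in F$, this triple is a probe of depth $m-j$. Let $A$ be the ancestral set of all vertices of $G$ up to and including $z_j$, so that $F=C\cap A$ and $z_j$ is a sink of $G[A]$. There are two cases.
\begin{itemize}
\item Suppose $z_j$ is $v$ or a child of $v$. Then $\FA(z_j)\subseteq C\cap A=F$. As $j$ is not full, there is $b\in F\setminus\FA(z_j)$. The blanket of $z_j$ in $G[A]$ is $\PA(z_j)$, so $\tr{z_j}{b}{F}$ is separated by (F6).
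\item Otherwise, $z_j$ comes after $v$ and is not adjacent to $v$. Having no child in $A$, it is outside the blanket of $v$ in $G[A]$. That blanket lies in $C\cap A=F$, so $\tr{v}{z_j}{F}$ is separated by (F6).
\end{itemize}

To prove (ii), note that if $i,\dots,m$ were all full, the first observation would give an equivalent DAG in which the family of $v$ is $C$. All vertices adjacent to $v$ lie in $C$, so $v$ would be a sink of that DAG. Hence there is a largest index $j\ge i$ that is not full. The first observation gives $m-j\le s(G)$, and the second gives the required probe.

To prove (iii), note that $m$ is not full when $C$ is not a family, and apply the second observation with $j=m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
We use only that separated triples test independent and linked triples test dependent. Write $d=d(G)$.

\emph{Correctness.} We show that at the start of each iteration there is $G'\in[G]$ such that $U$ is ancestral in $G'$, each vertex outside $U$ has the same parents in $G'$ as in $H$, and $M$ is the moral graph of $G'[U]$. Every triple $\tr abV$ is linked or separated, so initially we may take $G'=G$.

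Suppose the statement holds at some iteration. Since $U$ is ancestral, a triple within $U$ is separated, or linked, in $G'[U]$ exactly when it is so in $G$. Lemma~\ref{lem:replace} gives $s(G'[U])\le K$. By Lemma~\ref{lem:sink}(i) and (ii), an examined vertex is therefore accepted if and only if it is a possible sink of $G'[U]$. The DAG $G'[U]$ has a sink, and its degree in $M$ is at most $d$. So the algorithm does not fail, and every examined set $C$ has at most $d+1$ elements.

Let $v$ be the accepted vertex. By Lemma~\ref{lem:replace}, we may change $G'$ within $U$ so that $v$ is a sink of $G'[U]$. The moral graph of $G'[U]$ is unchanged, so $\PA(G',v)=C\setminus v$, and $U\setminus v$ is ancestral. Deleting a sink can alter the moral graph on the remaining vertices only between parents of that sink. Line~\ref{line:update} retests these pairs, using triples that are linked or separated because $U\setminus v$ is ancestral. This completes the induction. At termination, $H=G'\in[G]$.

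\emph{Number of tests.} Line~\ref{line:init} uses $\binom p2$ tests, and line~\ref{line:update} uses at most $p\binom d2$ in total.

The graph $M$ never gains an edge. For a given $v$, the distinct sets $C$ with which it is examined thus form a decreasing chain of sets of size at most $d+1$. The probes of depth $0$ therefore account for at most $p\sum_{k\le d+1}\binom k2=p\binom{d+2}{3}$ tests.

Suppose an examination of $(v,C)$ reaches a positive depth. Then no probe of depth $0$ is separated. The current set $U$ is ancestral in the final DAG $H$, and $M$ is the moral graph of $H[U]$, because being linked depends only on $[G]$. By Lemma~\ref{lem:sink}(iii) applied to $H[U]$, the set $C$ is a family of $H$. There are only $p$ families of $H$. Each contributes at most $N(d,K)$ distinct triples, regardless of which vertices are examined with it and how often.

Finally, $\binom d2+\binom{d+2}{3}\le d\binom{d+1}{2}=N(d,1)\le N(d,K)$. Adding the contributions gives the bound.
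\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Consider a reference run in which the tests are answered by d-separation. By the preceding proof, it uses a non-random set $\mathcal T$ of at most $\binom p2+2pN(d,K)\le3p^3(d+1)^K$ triples, where $d=d(G)$.

For a triple with $k$ conditioning variables, the $2\times2$ matrix of residual sums of squares and products is Wishart with $n-1-k$ degrees of freedom, and its scale matrix is the conditional covariance \cite[Section~4.3]{anderson}. Rescale the conditional variances to one and apply Bernstein's inequality to the three distinct entries. Since $k\le p-2$ and $\lambda\le1$, this gives
\[
\Pr\{|\hat\rho-\rho|\ge\lambda/2\}\le6\exp\{-c'(n-p)\lambda^2\}
\]
for an absolute constant $c'>0$. For large enough $C_0$, a union bound shows that, with probability at least $1-\zeta$, all separated triples in $\mathcal T$ test independent and all linked triples in $\mathcal T$ test dependent.

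On this event, the sample run makes the same decisions as the reference run, by induction over the steps. The triples that initialize and update $M$ are linked or separated. A vertex accepted in the reference run has only linked probes, and those of depth at most $K$ belong to $\mathcal T$. A vertex rejected in the reference run has a separated probe in $\mathcal T$, so the sample run rejects it at that probe or earlier.

For the last assertion, let $F$ consist of $a$ and its current neighbors in $M$. This set contains $b$ and the blanket of $a$ in the new ancestral subgraph, including any common child of $a$ and $b$ there. So $\tr abF$ is linked if $\tr abU$ is, and otherwise it is separated by (F6). The same argument applies, now with $k\le\Delta-1$ for every test.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:md}]
(i) Let $a,b\in U\setminus v$ with $a\notin B_U(v)$, and put $W=U\setminus\{a,b,v\}$. Then $a\perp_G v\mid W\cup\{b\}$. Given this statement, $a\perp_G b\mid W\cup\{v\}$ implies $a\perp_G\{b,v\}\mid W$ by intersection, and $a\perp_G b\mid W$ implies it by contraction. Conversely, $a\perp_G\{b,v\}\mid W$ implies both, by weak union and decomposition. Hence $\tr abU$ is separated if and only if $\tr{a}{b}{U\setminus v}$ is.

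(ii) Let $\Gamma$ be the moral graph of $G[\AN(U)]$. By (F5), two vertices are adjacent in $M(U)$ exactly when they are joined in $\Gamma$ by a path whose interior avoids $U$. Let $a,b$ be distinct neighbors of $x$ in $M(U)$, and take such paths from $x$ to $a$ and from $x$ to $b$. As $x$ is a sink of $G[\AN(U)]$, its neighbors in $\Gamma$ form a clique. The second vertices of the two paths are thus equal or adjacent. Omitting $x$ gives a walk from $a$ to $b$ whose interior avoids $U$, so $a,b$ are adjacent in $M(U)$.

(iii) Write $d=d(G)$, and take a family of $G$ of size $d+1$. It is a clique of $M(U)$ as long as it is contained in $U$. The first of its vertices to be deleted therefore has degree at least $d$.

For the reverse inequality, fix a topological ordering of $G$. For $x\in U$, let $U_x$ consist of $x$ and the earlier vertices of $U$. We prove that, throughout the procedure,
\begin{equation}\label{eq:inv}
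|B_{U_x}(x)|\le d+1\qquad\text{for all }x\in U.
\end{equation}
For $U=V$ this holds because $B_{V_x}(x)=\FA(x)$. Assume \eqref{eq:inv}, and let $v$ have minimum degree in $M(U)$. Taking $x$ to be the last vertex of $U$ shows that $|B_U(v)|\le d+1$, which is the desired degree bound.

It remains to verify \eqref{eq:inv} for $U\setminus v$. Nothing changes if $x$ precedes $v$, so let $x$ follow $v$. If $v\notin B_{U_x}(x)$, then (i) shows that deleting $v$ leaves $B_{U_x}(x)$ unchanged. Otherwise, (ii) gives $B_{U_x}(x)\subseteq B_{U_x}(v)$, and then (i) gives $B_{U_x\setminus v}(x)\subseteq B_{U_x}(v)$. The set $U_x$ is obtained from $U$ by repeatedly deleting the last vertex, and by (i) and (ii) such deletions create no edges. Hence $B_{U_x}(v)\subseteq B_U(v)$, which has at most $d+1$ elements.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
By Lemma~\ref{lem:md}(i), the algorithm maintains $M=M(U)$ whichever vertices it removes. When $v$ is removed, $\FA(H,v)=B_U(v)$. Repeated use of intersection gives $v\perp_G U\setminus B_U(v)\mid\PA(H,v)$. By (F5), every d-separation of $H$ holds in $G$.

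Suppose $H\notin[G]$. The sequence in (F3) then contains an edge addition. Let the last one add $a\to b$ to a DAG $G_1$ and produce $H'$. Only covered reversals follow, so $H'\in[H]$. Put $F=\FA(H',b)$. The set consisting of $b$ and its ancestors in $H'$ is ancestral in $G_1$, and $b$ is a sink within it. By (F6), $\tr abF$ is separated in $G_1$. Reversing covered edges and adding edges create no d-separations, so $\tr abF$ is separated in $G$ as well.

Let $\tau$ be the chain component of $b$ in the CPDAG of $H$, and let $P_\tau$ be the common parent set given by (F4). In any member of $[H]$, the family of a vertex $w\in\tau$ is the union of $P_\tau$ and an undirected clique in $\tau$ containing $w$. Indeed, two non-adjacent parents in $\tau$ would form a v-structure, whose edges would be directed in the CPDAG.

In particular, $F=P_\tau\cup Z$ for a nonempty clique $Z\subseteq\tau$. Let $v$ be the last vertex of $Z$ in a topological ordering of $H$. Then $\FA(H,v)=P_\tau\cup Z'$ for an undirected clique $Z'\supseteq Z$. So $\tr abF$ is a separated probe for $(v,\FA(H,v))$ of depth $|Z'\setminus Z|<s(H)\le K$. The algorithm would have rejected $v$ in the iteration in which it accepted it, a contradiction.
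\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Write $d=d(G)$ and $s=s(G)$. Computing $M(V)$ takes $\binom p2$ tests. By Lemma~\ref{lem:md}(i) and (iii), computing $d$ takes at most $p\binom d2\le pN(d,s)$ more. Any answer returned is correct by Lemma~\ref{lem:stop}.

Let $J\ge0$ be the least integer with $2^JN(d,1)\ge N(d,s)$. Then $K_J\ge s$ and $2^JN(d,1)\le2N(d,s)$. By Theorem~\ref{thm:level}, the run at level $K_J$, if reached, stays within its budget and returns $H\in[G]$, for which $s(H)=s\le K_J$. The runs thus use at most
\[
\sum_{j=0}^{J}2p\,2^jN(d,1)\le8\,p\,N(d,s)
\]
tests in total.
\end{proof}

\subsection{Proofs of the lower bounds}

We first describe the random DAGs used in the proof. Fix disjoint vertex sets $X$ and $Y$ with $|X|=h\ge2$ and $|Y|=\nu$. Fix also a set of \emph{marked} positions in $\{2,\dots,\nu-1\}$, no two of which are consecutive. A \emph{block} is a maximal interval of unmarked positions in $\{1,\dots,\nu\}$.

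Order $Y$ uniformly at random as $y_1,\dots,y_\nu$. For each marked position $j$, draw $x_j\in X$ uniformly and independently. The resulting \emph{gadget} has no edges within $X$, all edges $y_i\to y_j$ with $i<j$, and all edges from $X$ to $Y$ except $x_j\to y_j$ for marked $j$. The \emph{key} at a marked position $j$ is the triple
\[
\tr{x_j}{y_j}{X\cup\{y_1,\dots,y_j\}}.
\]
A \emph{candidate} is any triple $\tr xyF$ with $x\in X$, $y\in Y$ and $F\subseteq X\cup Y$.

\begin{lemma}[Properties of a gadget]\label{lem:gadget}
Every gadget has the following properties.
\begin{enumerate}
\item[(i)] A candidate is separated if and only if it is a key. Whether any other triple is separated does not depend on the random choices.
\item[(ii)] The undirected edges of the CPDAG are exactly the edges between positions in the same block.
\item[(iii)] From the DNA relations one can compute a list of at most $h\nu$ candidates that contains all keys.
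\end{enumerate}
\end{lemma}

\begin{proof}
(i) Any two vertices of $Y$ are adjacent. Any two vertices of $X$ are sources with the common child $y_1$, which is an ancestor of all other vertices of $Y$. They are thus d-separated exactly by the sets that avoid $Y$. This proves the second claim.

A separated candidate must concern a pair $x_j,y_j$ with $j$ marked. Suppose $S$ d-separates this pair. The vertex $y_{j+1}$ is a common child of the pair and an ancestor of all later vertices, so $S$ avoids $y_{j+1},\dots,y_\nu$. The path $x_j\to y_{j-1}\to y_j$ forces $y_{j-1}\in S$. For every other parent $u$ of $y_j$, the path $x_j\to y_{j-1}\leftarrow u\to y_j$ then forces $u\in S$. Hence $S=\PA(y_j)$. This set does separate the pair, by (F6).

(ii) Each vertex of $Y$ has at least two parents, so no edge leaving $X$ is covered. An edge $y_i\to y_j$ is covered exactly when $j=i+1$ and its endpoints have the same parents in $X$, that is, when $i$ and $i+1$ are both unmarked. Reversing it gives the gadget in which $y_i$ and $y_{i+1}$ have exchanged positions. By (F2), the equivalence class consists of the gadgets obtained by permuting vertices within blocks.

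(iii) For $y\in Y$, let $F_y$ consist of $X$, $y$, and all $w\in Y\setminus y$ for which $w\dna y$ fails. By (ii), $F_{y_j}=X\cup\{y_1,\dots,y_j\}$ for marked $j$. List the triples $\tr{x}{y}{F_y}$ with $x\in X$ and $y\in Y$.
\end{proof}

\begin{lemma}[Choice of parameters]\label{lem:param}
There is an absolute constant $c_2>0$ with the following property. Let $m=d+1\ge10$ and $1\le s\le m$. One can choose a random gadget on $m$ vertices, an integer $r\ge1$ and a number $L>0$ such that all blocks have size at most $s$, at least $r$ positions are marked, any $r$ fixed distinct candidates are all keys with probability at most $L^{-r}$, and
\[
rL\ge c_2\,m\,N(d,s)/s^3 .
\]
\end{lemma}

\begin{proof}
Put $q=s+1\le2s$.

\emph{Case 1: $m\ge8q^2$.} Let $r=\lfloor m/(8q^2)\rfloor$, so that $r\ge m/(16q^2)$. Choose $h$ with $rq\le h<(r+1)q$ such that $\nu=m-h\equiv-1\pmod q$, and mark the multiples of $q$. All blocks have size $s$. Moreover,
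\[
\nu-rq\ge m-3rq\ge m\left(1-\frac{3}{8q}\right)\ge q,
\]
so at least $r$ positions are marked.

Fix $r$ distinct candidates that can be keys simultaneously. A candidate $\tr xyF$ can be a key only at position $|F\cap Y|$, so they determine $r$ distinct marked positions. These split the other positions into intervals of lengths $g_0,\dots,g_r\ge s$ with sum $\nu-r$. The event that all $r$ candidates are keys prescribes $x_j$ and $y_j$ at the $r$ positions, and the set of vertices in each interval. Its probability is $h^{-r}\prod_i g_i!/\nu!$. Since $g!\,g'!\le(g-1)!\,(g'+1)!$ for $1\le g\le g'$, the product is largest when all but one of the $g_i$ equal $s$. The probability is therefore at most
\[
\frac{(s!)^r(\nu-rq)!}{h^r\,\nu!}\le L^{-r},\qquad L=\frac{h(\nu-rq)^q}{s!}.
\]
We have $h\ge m/(16q)$ and $(\nu-rq)^q\ge\frac58m^q$. As $s\le m/2$, we also have
\[
N(d,s)\le\frac{m^2}{2}\sum_{j=0}^s\frac{m^j}{j!}\le\frac{m^{s+2}}{s!}.
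\]
It follows that $rL\ge\frac{5}{2048}\,mN(d,s)/q^3$.

\emph{Case 2: $m<8q^2$.} Let $r=1$. Choose $h\in\{\lceil m/(8q)\rceil+1,\lceil m/(8q)\rceil+2\}$ such that $\nu=m-h$ is odd. Then $h\le m/(8q)+3$, and $\nu-1\ge m/2$ because $m\ge10$. Put $k=\min\{s,(\nu-1)/2\}$ and mark $k+1,k+3,\dots,\nu-k$. The first and last blocks have size $k$, and all others have size one.

A candidate $\tr xyF$ can be a key only if $j=|F\cap Y|$ is marked. It is then a key with probability $1/\{h\nu\binom{\nu-1}{j-1}\}$. Since $k\le j-1\le\nu-1-k$, this is at most $1/L$, where
\[
L=h\nu\binom{\nu-1}{k}\ge\frac{m^2}{16q}\binom{\nu-1}{k}.
\]

To compare $L$ with $N(d,s)$, let $\Phi(l)=\sum_{j=0}^s\binom lj$. For $l\ge1$ we have $\Phi(l+1)\le(1+2s/l)\Phi(l)$. This holds term by term if $l\ge2s$, and otherwise follows from $\Phi(l+1)\le2\Phi(l)$. As $sh\le m/8+3m$,
\[
\Phi(m-2)\le e^{2sh/(\nu-1)}\Phi(\nu-1)\le e^{13}\Phi(\nu-1).
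\]
The largest term of $\Phi(\nu-1)$ is $\binom{\nu-1}{k}$. If $\nu-1\ge3s$, successive terms at least double, so $\Phi(\nu-1)\le2\binom{\nu-1}{k}$. Otherwise $m<6q$, and we use $\Phi(\nu-1)\le q\binom{\nu-1}{k}$. In both cases $\Phi(\nu-1)\le(16q^2/m)\binom{\nu-1}{k}$. Consequently,
\[
N(d,s)\le\frac{m^2}{2}\Phi(m-2)\le8e^{13}mq^2\binom{\nu-1}{k}\le128e^{13}\,\frac{q^3L}{m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take an algorithm as in the definition of $Q(p,d,s)$, with at most $T$ tests in expectation. We use the following observation twice. If two admissible DAGs have different DNA relations, then on either of them the algorithm must, with probability at least $1/3$, test a triple on which they disagree. This follows by running it on both DAGs with the same random bits.

\emph{The quadratic term.} Compare the empty DAG with a DAG whose only edges form a v-structure on three given vertices. Both are admissible, and they disagree only on triples whose tested pair lies among these three vertices. A given pair lies in a uniformly random set of three vertices with probability $3/\binom p2$. Averaging gives $3T/\binom p2\ge1/3$, that is,
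\begin{equation}\label{eq:quad}
T\ge\frac19\binom p2 .
\end{equation}
If $d<9$, then $N(d,s)$ is bounded by an absolute constant and \eqref{eq:quad} proves the first assertion. So assume $m=d+1\ge10$.

\emph{The main term.} Let $G$ be the disjoint union of $t=\lfloor p/m\rfloor\ge p/(2m)$ independent gadgets from Lemma~\ref{lem:param}, placed on fixed vertex sets, and $p-tm$ isolated vertices. Then $d(G)\le d$, and $s(G)\le s$ by Lemma~\ref{lem:gadget}(ii). A test of two vertices in different components always reports independence. For two vertices in one gadget, conditioning variables outside that gadget are irrelevant, and we discard them. Each test is then a candidate for at most one gadget. Hence some gadget receives at most $T/t$ candidate tests in expectation. We fix such a gadget.

Extend the algorithm so that, after producing its output, it tests the list of Lemma~\ref{lem:gadget}(iii) computed from that output. With probability at least $2/3$, it now tests all keys of the gadget. Put $\ell=\lfloor6(T/t+h\nu)\rfloor$. By Markov's inequality, it tests more than $\ell$ candidates of the gadget with probability at most $1/6$. So, with probability at least $1/2$, there are at least $r$ keys among the first $\ell$ distinct candidates that it tests. We may fix the random bits and all other gadgets so that this remains true.

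The algorithm is now deterministic. By Lemma~\ref{lem:gadget}(i), its course depends only on which of the candidates it tests are keys. Fix indices $i_1<\dots<i_r\le\ell$, and consider the event that the first $r$ keys occur at these places in the sequence of distinct candidates. This event prescribes all answers up to place $i_r$. It therefore prescribes the candidates tested at places $i_1,\dots,i_r$, and so has probability at most $L^{-r}$. Summing over the indices,
\[
\frac12\le\binom{\ell}{r}L^{-r}\le\left(\frac{e\ell}{rL}\right)^r .
\]
Thus $\ell\ge rL/(2e)$. Since $th\nu\le p^2$, we obtain
\[
T+p^2\ge\frac{t\,rL}{12e}\ge\frac{c_2}{24e}\cdot\frac{p\,N(d,s)}{s^3}.
\]
Together with \eqref{eq:quad}, this proves the first assertion.

\emph{The case $s=d+1$.} Let $G_0$ consist of a complete DAG on a set $Z$ of $d$ vertices and $p-d\ge2$ further vertices, each with parent set $Z$. It is connected and has no v-structure, so its CPDAG is undirected and $D^{\dna}(G_0)=\varnothing$.

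Choose $w\notin Z$, a pair $\{a,b\}\subseteq Z$, and $S\subseteq Z\setminus\{a,b\}$. Order $Z\cup\{w\}$ as $S,w,a,b$, followed by the remaining vertices. Let $G_1$ be the complete DAG in this order without the edge $a\to b$, together with the other vertices outside $Z$, each with parent set $Z$. Both DAGs have in-degree at most $d$. Since $G_1$ has a v-structure, $D^{\dna}(G_1)\ne\varnothing$.

In both DAGs, two vertices outside $Z$ are adjacent to all of $Z$, and at least one of them is a sink with parent set $Z$. They are thus d-separated exactly by the sets containing $Z$. The only other non-adjacent pair is $a,b$ in $G_1$. Its common parents are $S\cup\{w\}$, and all other vertices are common children, so $S\cup\{w\}$ is its only separating set. Hence $G_0$ and $G_1$ disagree on exactly one triple. The $(p-d)\binom d2 2^{d-2}$ choices give distinct triples, and on $G_0$ each must be tested with probability at least $1/3$.
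\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The function $N$ is nondecreasing in both arguments, so Theorems~\ref{thm:adaptive} and~\ref{thm:lower} give \eqref{eq:main}. Part (i) follows from $N(d,s)=\Theta(d^{s+2})$ for fixed $s$. For (ii), use
\[
\frac14\left(\frac ps\right)^s\le\frac14\sum_{j=0}^s\binom pj\le\sum_{j=0}^s\binom{p-2}{j}\le\left(\frac{ep}{s}\right)^s.
\]
For (iii), combine $N(d,d+1)=\binom{d+1}{2}2^{d-1}$ with both assertions of Theorem~\ref{thm:lower} and $p-d\ge p/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
The output $H\in[G]$ determines the CPDAG. By (F4), its chain components can be ordered so that all directed edges point forward, which gives the layering. If $\mathbb P$ is Markov to a DAG $G'$, then any two vertices that are non-adjacent in $G'$ are independent given some set. By moral faithfulness they are non-adjacent in $G$. So $G'$ has at least as many edges as $H$, and the reversed elimination order is the required ordering. The lower bounds carry over because the CPDAG determines $D^{\dna}(G)$.
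\end{proof}

\end{document}
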